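\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\Unif}{Unif}

\title{Exactly Feasible Anytime-Constrained Equilibria\\ for Many Players in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known algorithms for anytime-constrained equilibria (ACE) plan over the budgets of all $n$ players at once. Their running time is exponential in $n$, and they are efficient only if every budget is relaxed or has low-precision costs. We show that it suffices to plan, for each player separately, over the budgets she is responsible for. This gives (1) a fully polynomial approximation scheme with no budget violation, for any number of players and arbitrary rational costs, whenever each player can protect her own budget, (2) an algorithm for every feasible game whose exponent is a width parameter $w\le n-1$, and (3) an algorithm for additive costs that never enumerates the joint actions. Our equilibria use a mediator and are not subgame perfect. Under standard assumptions, we prove that subgame perfection is impossible at these running times and that the exponent $w$ is optimal up to a constant factor.
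\end{abstract}

\section{Introduction}

Many multi-agent systems consist of a large number of agents, each with a resource that must never run out. Bidders have budgets, vehicles have batteries, and network users share link capacities. McMahan~\cite{ACE} modeled such systems as Markov games with anytime constraints and gave the first algorithms for their equilibria. Those algorithms are efficient for a constant number of agents, and with high-precision costs they may overspend. We address both limitations.

In an anytime-constrained Markov game, each step produces a cost vector, and the running total must stay below a budget vector $B$ at all times with probability one. An \emph{anytime-constrained equilibrium} (ACE) is a feasible policy from which no player has a profitable feasible deviation. We ask:
\begin{quote}
When can exactly feasible ACE be computed in time polynomial in the number of players?
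\end{quote}

Some condition is needed, since feasibility is NP-hard with two budgets~\cite{Anytime,ACE}. However, the problem remains difficult when feasibility is trivial. The remaining budgets form an $n$-dimensional state, and a player's equilibrium value depends on every coordinate. This value need not be monotone, so it cannot be compressed as in the knapsack problem. Moreover, whether an action is safe depends on what the other players do at the same step.

\paragraph{Past Work.} The algorithms of~\cite{ACE} perform backward induction over all vectors of cumulative costs. With horizon $H$ and $d$-bit costs, there are up to $(H2^{d+1})^n$ such vectors. For general costs, every budget is relaxed by $\epsilon$, the largest cost must be polynomially bounded relative to the budget, and the running time is polynomial in $(H/\epsilon)^n$. We know of no better bounds for games. For one agent, there is an exactly feasible approximation scheme for one constraint~\cite{Dual}, and there are approximately feasible schemes for a constant number of constraints~\cite{Anytime,Approx}.

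\paragraph{Our Contributions.} We replace the exponent $n$ by a width $w$, which counts the budgets that a single player has to watch. In addition, each player may watch one \emph{unrestricted} budget for free. An unrestricted budget is never violated, and its costs may have any precision and magnitude. Theorem~\ref{thm:main} computes an exactly feasible ACE with incentive error $\eta$ in time
\[
(H2^{d+1}+1)^w\cdot\poly(|G|,1/\eta),
\]
where $d$ is the precision of the other budgets. Theorem~\ref{thm:approx} is the corresponding result when those budgets are relaxed. With one budget per player, the comparison is as follows.
\begin{center}\small
\begin{tabular}{lccl}
\toprule
Class of games & Exponent in~\cite{ACE} & Ours & Unrestricted budgets\\
\midrule
Each player can protect her budget & $n$ & $0$ & all\\
Teams of size $\le t$ can protect theirs & $n$ & $t-1$ & one per team\\
Players can idle and affect $\le w$ budgets & $n$ & $w$ & none needed\\
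All feasible games & $n$ & $n-1$ & any one\\
\bottomrule
\end{tabular}
\end{center}
Rewards and transitions are arbitrary in every row. The first row includes all games in which a player can avoid costs by abstaining, such as dynamic auctions. For additive costs, Theorem~\ref{thm:succinct} also replaces the number of joint actions by the total number of individual actions.

These results improve on~\cite{ACE} for ACE, but not for its subgame-perfect refinement, and they come with three qualifications. First, our policies deter deviations by threats that may ignore the punishers' budgets. The definition of ACE allows this, because obedient play never triggers a threat, and Theorem~\ref{thm:perfect} shows it is unavoidable. Second, we allow an incentive error $\eta>0$, whereas~\cite{ACE} states exact incentives. With an unrestricted budget, the case $\eta=0$ contains the knapsack problem. Without unrestricted budgets, our running time is polynomial in $\log(1/\eta)$. Third, our mediator remembers its past recommendations. We remove this requirement only for turn-based games, where we obtain Nash equilibria.

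Our approach has three steps. We never compute equilibrium values, and work instead with the value to which the others can hold a deviator. This value depends only on the deviator's budgets and is monotone in them, so it can be compressed. Next, a closure argument produces, at each step, a distribution that is safe for everyone and leaves no player a deviation that is both profitable and safe for her. Lastly, when joint actions cannot be enumerated, we collect the threats from simulated play.

\subsection{Related Work}

\paragraph{Constrained Games.} Altman and Shwartz~\cite{AS} proved existence of equilibria under expectation constraints, assuming that each player can strictly satisfy her constraints against any opponents. The first row of our table is an analogue of their condition without strictness. Under coupled expectation constraints, correlated equilibria are PPAD-hard already in one-shot games~\cite{BCCF}.

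\paragraph{Threats.} Our reduction adapts a construction of Solan and Vieille~\cite{SV} for unconstrained games. There, play keeps the minmax values from decreasing in expectation, past recommendations are revealed, and a deviator is held to her minmax value. Threats have also been used to compute equilibria of repeated games~\cite{LS,KS} and to construct equilibria of energy games~\cite{LP}. Our mediator model, in which recommendations are computed during play, follows~\cite{ZCC,GM}.

\paragraph{Dynamic Programming.} Storing a monotone value function by its breakpoints is a standard device, developed in general by Halman et al.~\cite{Halman}. Our cost rounding is taken from~\cite{Anytime,ACE}. Counting one-directional table updates, as we do in Section~\ref{sec:succinct}, is familiar from delayed Q-learning~\cite{Strehl}.

\section{Equilibria}\label{sec:eq}

\paragraph{Constrained Markov Games.} A game $G$ has $n$ players, $m$ budgets, $S$ states, an initial state $s_1$, and horizon $H$. The main setting of~\cite{ACE} is $m=n$. If the joint action $a\in\A=\A_1\times\dots\times\A_n$ is played in state $s$ at time $h$, then player $i$ earns mean reward $r_{i,h}(s,a)\in[0,1]$. A cost vector $c\sim C_h(s,a)$ and a next state $s'\sim P_h(s,a)$ are drawn independently. All data are rational, costs may be negative, and cost distributions have finite support. We write $|G|$ for the bit size of the tables describing $G$.

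Action sets may depend on $(h,s)$, which we suppress in the notation. The game is \emph{turn-based} if at most one player has a choice at each $(h,s)$.

\paragraph{Interaction Protocol.} A \emph{policy} $\pi$ is run by a mediator. At each step, the mediator draws a joint action and privately recommends to each player her component. The players then act. Afterwards, the recommended and played actions, the cost, and the next state are added to the public history. A \emph{deviation} $\rho$ of player $i$ is any randomized rule that chooses her action from the history and her current recommendation. We write $V_i^\pi$ for her expected total reward when everyone obeys, and $V_i^{\pi,\rho}$ when she alone deviates.

\paragraph{Solution Concept.} Play \emph{respects} a set $J\subseteq[m]$ of budgets if
\begin{equation}\tag{ANY}
\Pr\Big[\textstyle\sum_{t=1}^h c_{k,t}\le B_k\ \text{ for all } h\in[H],\ k\in J\Big]=1.
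\end{equation}
A policy is \emph{feasible} if obedient play respects $[m]$.

\begin{definition}[Anytime-Constrained Equilibria]\label{def:ace}
A feasible policy $\pi$ is an \emph{$\eta$-ACE} if $V_i^{\pi,\rho}\le V_i^\pi+\eta$ for every player $i$ and every deviation $\rho$ under which play respects $[m]$.
\end{definition}

A deviation may use or ignore the recommendations, so this covers both the correlated and the coarse correlated notion.

\paragraph{Positions.} Except in Section~\ref{sec:approx}, we scale each cost coordinate to be integral and round $B$ down. Let $M_k$ be the largest absolute cost in coordinate $k$, so that precision $d$ means $M_k\le2^d$. The remaining budget $b_h=B-\sum_{t<h}c_t$ lies in
\[
\B_h=\{b\in\Z^m: |b_k-B_k|\le(h-1)M_k\text{ for all }k\}.
\]
A \emph{position} at time $h$ is a pair $x=(s,b)$ with $b\in\B_h$, and $x_1=(s_1,B)$. The \emph{successors} of $x$ under $a$ are the positions $(s',b-c)$ that have positive probability.

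\section{Feasibility}\label{sec:feas}

We begin by dividing responsibility for the budgets among the players.

\begin{definition}[Guards]\label{def:guards}
A \emph{guard structure} partitions $[m]$ into groups $K_g$ and gives each group a nonempty set $N_g\subseteq[n]$ of \emph{guards}. Player $i$ \emph{watches} the budgets $J_i=\bigcup_{g:\,i\in N_g}K_g$.

We define safety backward in time. At time $H+1$, a position $(s,b)$ is \emph{$g$-safe} if $b_{K_g}\ge0$. At time $h\le H$, let
\[
Y^g_h(x)=\{a\in\A:\text{ every successor of $x$ under $a$ is $g$-safe}\}.
\]
A joint action $z$ \emph{protects} $g$ at $(h,x)$ if $Y^g_h(x)$ contains every $a$ with $a_{N_g}=z_{N_g}$. The position $x=(s,b)$ is $g$-safe if some $z$ protects $g$ and, when $h\ge2$, also $b_{K_g}\ge0$. It is \emph{safe} if it is $g$-safe for all $g$.

The structure is \emph{valid} if $x_1$ is safe and, at each safe position with $h\le H$, a single joint action protects all groups.
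\end{definition}

\begin{proposition}[Valid Structures]\label{prop:valid}
A guard structure is valid in each of the following cases.
\begin{enumerate}
\item \emph{(General.)} There is one group, all players guard it, and $G$ has a feasible policy.
\item \emph{(Teams.)} The sets $N_g$ are disjoint, and each $N_g$ has a joint strategy that respects $K_g$ whatever the other players do.
\item \emph{(Idling.)} Each budget $k$ is its own group, $B\ge0$, and each player has an idle action at each $(h,s)$, such that $c_k\le0$ whenever all players in $N_k$ idle.
\end{enumerate}
\end{proposition}

In the third case the guard sets may overlap arbitrarily. For example, suppose each $(h,s)$ has some joint action of cost zero. Then we may let $N_k$ consist of the players whose actions affect the distribution of $c_k$, discarding budgets that nobody affects.

Our equilibria resist more deviations than Definition~\ref{def:ace} requires. Call a deviation of player $i$ \emph{admissible} if play under it respects $J_i$, whatever happens to the other budgets. A feasible policy is a \emph{guarded $\eta$-ACE} if no admissible deviation gains more than $\eta$. Every guarded $\eta$-ACE is an $\eta$-ACE.

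\section{Reduction}\label{sec:red}

We now reduce equilibrium computation to one low-dimensional table per player and one matrix game per step of play. Fix a valid guard structure and $\eta\in(0,1)$, and let $\delta=1/\lceil6H/\eta\rceil$. Define
\begin{gather*}
X_h(x)=\bigcap_g Y_h^g(x),\qquad Y_{i,h}(x)=\bigcap_{g:\,i\in N_g}Y^g_h(x),\\
U_{i,h}(x)=\{a_i:(a_i,a_{-i})\in Y_{i,h}(x)\text{ for all }a_{-i}\},
\end{gather*}
where an empty intersection is $\A$. These are the joint actions that are safe for everyone, those that are safe for $i$, and the actions that are safe for $i$ against anything.

\begin{definition}[Threat Tables]\label{def:table}
A \emph{threat table} for player $i$ assigns to each $(h,x)$ a number $W_{i,h}(x)\in[0,H-h+1]$ and, for $h\le H$, a distribution $\mu_{i,h}(x)\in\Delta(\A_{-i})$. Both depend on $x=(s,b)$ only through $(s,b_{J_i})$. Let
\begin{equation}\tag{Q}
Q_{i,h}(x,a)=r_{i,h}(s,a)+\E_{c,s'}\big[W_{i,h+1}(s',b-c)\big]\in[0,H],
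\end{equation}
extended linearly to distributions over actions. We require
\begin{equation}\tag{THR}\label{eq:thr}
Q_{i,h}(x,a_i,\mu_{i,h}(x))\le W_{i,h}(x)+\delta\qquad\text{for all }a_i\in U_{i,h}(x).
\end{equation}
\end{definition}

To \emph{punish} $i$, the mediator recommends a fixed action to her and draws the others' actions from $(1-\delta/H)\,\mu_{i,h}(x)+(\delta/H)\Unif(\A_{-i})$. The uniform part confines her to $U_{i,h}(x)$.

\begin{lemma}[Threats]\label{lem:threat}
Suppose that $i$ is punished from position $x$ at time $h\ge2$ onward, and that she keeps $b_{t,J_i}\ge0$ almost surely for $t=h,\dots,H+1$. Then $x$ is $g$-safe for every group $g$ she guards, and her expected reward from time $h$ onward is at most $W_{i,h}(x)+2\delta(H-h+1)$.
\end{lemma}

\paragraph{Stage Games.} During obedient play, it is not enough to consider the actions in $U_{i,h}(x)$. A riskier action may be safe against what the others actually do.

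\begin{definition}[Stability]\label{def:stable}
Fix $(h,x)$ and $\sigma\in\Delta(\A)$. A map $\phi:\A_i\to\A_i$ is \emph{unblocked} if $(\phi(a_i),a_{-i})\in Y_{i,h}(x)$ for all $a\in\Supp(\sigma)$. We call $\sigma$ \emph{stable} if $\Supp(\sigma)\subseteq X_h(x)$ and, for every $i$ and every unblocked $\phi$,
\[
\E_{a\sim\sigma}\big[Q_{i,h}(x,\phi(a_i),a_{-i})-Q_{i,h}(x,a)\big]\le\delta.
\]
\end{definition}

Algorithm~\ref{alg:med} combines these two objects. It may choose $\sigma_h$ at random from a finite set, with a law that depends only on $(h,x_h)$.

\begin{algorithm}[ht]
\caption{Mediator}\label{alg:med}
\begin{algorithmic}[1]
\Require threat tables $(W_i,\mu_i)_{i\in[n]}$
\For{$h\gets1$ to $H$}
\If{nobody has disobeyed}
\State find a stable $\sigma_h$ at $(h,x_h)$ and recommend $a_h\sim\sigma_h$
\Else
\State punish the first player who disobeyed, breaking ties by index
\EndIf
\EndFor
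\end{algorithmic}
\end{algorithm}

\begin{theorem}[Reduction]\label{thm:red}
Suppose that a stable distribution is supplied at every safe position. Then Algorithm~\ref{alg:med} is feasible, and an admissible deviation of player $i$ gains at most
\[
3H\delta+\E\Big[\sum_{h=1}^H D_{i,h}\Big],\qquad D_{i,h}=\max\{0,\;W_{i,h}(x_h)-Q_{i,h}(x_h,\sigma_h)\},
\]
where the expectation is over obedient play.
\end{theorem}

\section{Computation}\label{sec:comp}

It remains to find stable distributions and threat tables for which the $D_{i,h}$ are small.

\paragraph{Matrix Games.} Even existence of a stable distribution needs proof, since it must be safe for everyone while a deviator minds only her own groups. We start from a protecting joint action and close each player's action set under the switches that are always safe for her. The product of these closures turns out to be safe for everyone.

\begin{lemma}[Closure]\label{lem:closure}
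A stable distribution exists at every safe position. Given the sets $Y_h^g(x)$ and the values $Q_{i,h}(x,\cdot)$, one can be computed in time polynomial in their size and $\log(1/\delta)$.
\end{lemma}

\paragraph{Markov Games.} Write $\lfloor v\rfloor_\delta=\delta\lfloor v/\delta\rfloor$. Starting from $W_{i,H+1}=0$, define
\begin{equation}\tag{MM}\label{eq:mm}
W_{i,h}(x)=\Big\lfloor\min_{\mu\in\Delta(\A_{-i})}\ \max_{a_i\in U_{i,h}(x)}Q_{i,h}(x,a_i,\mu)\Big\rfloor_\delta,
\end{equation}
and let $\mu_{i,h}(x)$ be a minimizer. Throughout, a maximum over the empty set is $0$.

\begin{lemma}[Monotonicity]\label{lem:mono}
Equation~\eqref{eq:mm} defines a threat table, and every stable $\sigma$ satisfies $Q_{i,h}(x,\sigma)\ge W_{i,h}(x)-\delta$. Moreover, $W_{i,h}(s,b)$ is a nondecreasing function of $b_{J_i}$, and the indicator of $g$-safety is a nondecreasing function of $b_{K_g}$.
\end{lemma}

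Along any one coordinate, $W_{i,h}$ therefore has at most $H/\delta$ breakpoints, and binary search finds them exactly. No cost in that coordinate has to be rounded.

\begin{definition}[Width]
Fix a set $E\subseteq[m]$ of \emph{unrestricted} budgets such that $|E\cap J_i|\le1$ for all $i$. The \emph{width} is $w=\max_i|J_i\setminus E|$, and we let $M=\max_{k\notin E}M_k$.
\end{definition}

\begin{algorithm}[ht]
\caption{Planner}\label{alg:plan}
\begin{algorithmic}[1]
\Require $G$, a guard structure, $E$, $\eta$
\For{$h\gets H$ down to $1$, and each state $s$}
\State store the breakpoints of $g$-safety for each group $g$
\State store the breakpoints of \eqref{eq:mm} for each player $i$
\EndFor
\State \textbf{if} $x_1$ is not safe \textbf{then return} ``Invalid''
\State \Return Algorithm~\ref{alg:med}, with $\sigma_h$ computed by Lemma~\ref{lem:closure}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main]\label{thm:main}
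For any game with a valid guard structure, Algorithm~\ref{alg:plan} outputs an exactly feasible guarded $\eta$-ACE in deterministic time
\[
(2HM+1)^w\cdot\poly(|G|,1/\eta).
\]
During play, each recommendation distribution is computed in time $\poly(|G|,1/\eta)$. The degrees of these polynomials are absolute constants. If $E=\varnothing$, then $1/\eta$ may be replaced by $\log(1/\eta)$.
\end{theorem}

\begin{corollary}[FPTAS]\label{cor:fptas}
Suppose that $m=n$ and each player can respect her own budget whatever the others do. Then an exactly feasible $\eta$-ACE can be computed in time $\poly(|G|,1/\eta)$, for any number of players and any rational costs. The same holds for every feasible game with a single shared budget.
\end{corollary}

\begin{corollary}[General Games]\label{cor:general}
Suppose that $m=n$ and all budgets but one have precision $d$. In time $(H2^{d+1}+1)^{n-1}\poly(|G|,1/\eta)$, we can compute an exactly feasible $\eta$-ACE or determine that no policy is feasible.
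\end{corollary}

\begin{corollary}[Nash]\label{cor:nash}
In turn-based games, the policy of Theorem~\ref{thm:main} can be chosen to be a product policy that depends only on past states, played actions, and costs. It is then an anytime-constrained Nash equilibrium in the sense of~\cite{ACE}, up to incentive error $\eta$.
\end{corollary}

\section{Approximation}\label{sec:approx}

If the budgets outside $E$ also have high precision, we relax those budgets only. In this section, costs are measured in their original units. For $k\notin E$, let $\kappa_k$ be the maximum of $0$ and the largest cost in coordinate $k$, and let $\lambda_k=\min\{0,B_k-H\kappa_k\}$. Put $\Gamma=\max_{k\notin E}\max\{\kappa_k,-\lambda_k\}$.

\begin{definition}[Rounded Game]
For $\epsilon>0$, the game $\hat G$ replaces each cost $c_k$ with $k\notin E$ by $\hat c_k=\lfloor\max\{c_k,\lambda_k\}\rfloor_{\epsilon/H}$.
\end{definition}

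\begin{theorem}[Approximation]\label{thm:approx}
In each case of Proposition~\ref{prop:valid}, Algorithm~\ref{alg:plan} applied to $\hat G$ runs in time $(2H^2\Gamma/\epsilon+2H+1)^w\poly(|\hat G|,1/\eta)$. When its output is played in $G$, the budgets in $E$ are respected exactly, the others are never exceeded by more than $\epsilon$, and no admissible deviation gains more than $\eta$.
\end{theorem}

\begin{remark}[Relative Error]
Scaling each nonzero budget to $|B_k|=1$ gives a relative guarantee. Under the condition $\kappa_k\le\poly(|G|)\,|B_k|$ of~\cite{ACE}, the parameter $\Gamma$ is then polynomial. We need this condition only outside $E$.
\end{remark}

\section{Succinctness}\label{sec:succinct}

When many players move at once, the tables describing $G$ are themselves exponentially large. Now suppose that $r_h(s,a)$ and $P_h(s,a)$ are available only by querying one triple $(h,s,a)$ at a time.

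\begin{assumption}[Additive Costs]\label{as:add}
We have $B\ge0$, and the cost is a sum of independent integer vectors $c^i\sim C^i_h(s,a_i)$ with explicitly listed distributions. The vector $c^i$ vanishes outside a set $J_i$ of size at most $w$, these sets cover $[m]$, and $\sum_i|c^i_k|\le M$ always. At each $(h,s)$, each player has an idle action under which $c^i\le0$.
\end{assumption}

This is the idling case with $N_k=\{i:k\in J_i\}$. Private budgets have $w=1$. We can no longer solve~\eqref{eq:mm}, but Theorem~\ref{thm:red} does not require optimal threats. If obedient play gives a player much less than her table entry, then that play is itself a better threat, and we record it.

\begin{lemma}[Succinct Stage Games]\label{lem:succ}
Under Assumption~\ref{as:add}, at any safe position, a randomized procedure finds a stable $\sigma$ that can be sampled efficiently and a distribution $\sigma^0$ with polynomial support, such that for all $i$,
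\[
Q_{i,h}(x,\sigma)\ge v_i-\delta,\qquad\text{where } v_i=\max_{a_i\in U_{i,h}(x)}Q_{i,h}(x,a_i,\sigma^0_{-i}).
\]
Given oracles for the $Q_{i,h}(x,\cdot)$, its expected time is polynomial in $H/\delta$ and in the sizes of $x$, the $C^i$, and an oracle answer.
\end{lemma}

\begin{algorithm}[ht]
\caption{Succinct Planner}\label{alg:lazy}
\begin{algorithmic}[1]
\Require $G$, $\eta$, a failure probability $\beta$
\State $R\gets nH^2S(2HM+1)^w/\delta$ and $T\gets\lceil(H/\delta)\ln((R+1)/\beta)\rceil$
\State set every $W_{i,h}(\cdot)$ to $H-h+1$ and every $\mu_{i,h}(\cdot)$ to an arbitrary point mass
\Repeat
\State simulate obedient play, using Lemma~\ref{lem:succ} at each step
\If{$v_i\le W_{i,h}(x_h)-\delta$ for some step $h$ and player $i$}
\State for one such pair, lower $W_{i,h}(x_h)$ by $\delta$ and set $\mu_{i,h}(x_h)\gets\sigma^0_{-i}$
\EndIf
\Until{$T$ consecutive simulations cause no update}
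\State \Return Algorithm~\ref{alg:med}, with $\sigma_h$ computed by Lemma~\ref{lem:succ}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Succinct Games]\label{thm:succinct}
Suppose Assumption~\ref{as:add} holds, and let $L$ bound the total size of $B$, the distributions $C^i$, and one query answer. Algorithm~\ref{alg:lazy} always outputs a feasible policy, and with probability at least $1-\beta$ it is a guarded $\eta$-ACE. Planning and play take expected time $\poly(L,(2HM+1)^w,1/\eta,\log(1/\beta))$.
\end{theorem}

In this query model, both randomization and $\eta>0$ are necessary even without constraints~\cite{HN}.

\section{Hardness}\label{sec:hard}

Our lower bounds apply to any randomized algorithm that \emph{plays} an equilibrium. By this we mean that, with probability at least $0.9$, it outputs a procedure that samples the recommendations of one. We count the time for both planning and sampling.

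First, we show that subgame perfection must be given up. Call a game \emph{simple} if it is turn-based, each move charges a fixed nonnegative integer to the mover's own budget, and a free move always exists. Corollaries~\ref{cor:fptas} and~\ref{cor:nash} solve all simple games. A policy is \emph{solvent} if it never recommends an unaffordable move at a reachable history where all budgets still hold. Every such history is realized by some feasible policy. The subgame-perfect equilibria of~\cite{ACE} must be feasible from all of these histories, so they are solvent. By integrality, this remains true under additive violation $\epsilon<1$.

\begin{theorem}[Subgame Perfection]\label{thm:perfect}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm plays a solvent $\eta$-ACE in simple games. This holds (a) for two players and $\eta=1/3$, and (b) for many players, costs in $\{0,1\}$, and $\eta=1/\poly(|G|)$.
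\end{theorem}

Next, we show that both restrictions in the definition of width are needed. The randomized exponential time hypothesis (rETH) states that, for some $\gamma>0$, 3-SAT on $N$ variables has no bounded-error algorithm with running time $O(2^{\gamma N})$.

\begin{theorem}[Width]\label{thm:width}
Consider playing a $1/3$-ACE in one-player games with an idle action.
\begin{enumerate}
\item[(a)] With two budgets of arbitrary precision, no polynomial-time algorithm exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item[(b)] Under rETH, there is $\alpha>0$ such that, for every fixed even $w\ge2$, no algorithm handles $w$ budgets with costs in $\{0,1\}$ in time $O(|G|^{\alpha w})$.
\end{enumerate}
Under rETH, there is also no polynomial-time algorithm for all games with $m=n$, costs in $\{0,1\}$, and two actions per player at every state.
\end{theorem}

\begin{remark}[Constant Precision]
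Polynomial time is asserted in~\cite{ACE} for $d=O(1)$ and arbitrary $n$. The bound proved there contains the factor $H^n$, and the last part of Theorem~\ref{thm:width} shows that the assertion fails under rETH.
\end{remark}

\section{Conclusion}

The cost of computing an ACE is governed by how many budgets one player has to watch. When each player can protect her own budget, this gives an exactly feasible, fully polynomial scheme for any number of players, although the subgame-perfect problem is NP-hard. Two questions remain open. We do not know whether the mediator's memory can be removed in simultaneous-move games, or whether Theorem~\ref{thm:succinct} extends to unrestricted budgets.

\appendix

\section{Proofs for Section~\ref{sec:feas}}

\subsection{Proof of Proposition~\ref{prop:valid}}

\begin{proof}
The general case is the team case with one team, so we treat the other two.

\emph{Teams.} Let $N_g$ follow its strategy while the other players choose uniformly and independently. We show by backward induction that every history of positive probability ends in a $g$-safe position. For $h\ge2$, such a history has $b_{K_g}\ge0$, which settles $h=H+1$. For $h\le H$, take any $z_{N_g}$ that the team plays there with positive probability. Every completion of $z_{N_g}$, and every successor under it, also has positive probability. These successors are $g$-safe by induction, so any completion protects $g$. Hence $x_1$ is safe. At any safe position, protecting actions for different groups concern disjoint sets of players, so they combine into one joint action.

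\emph{Idling.} By backward induction, every position with $b_k\ge0$ is $k$-safe, and the all-idle action protects $k$ there. Every safe position has $b\ge0$, by definition if $h\ge2$ and because $b=B$ if $h=1$. Thus $x_1$ is safe, and the all-idle action protects all groups at every safe position.
\end{proof}

\section{Proofs for Section~\ref{sec:red}}

\subsection{Proof of Lemma~\ref{lem:threat}}

\begin{proof}
We use backward induction on $h$.

\paragraph{Base Case.} At $h=H+1$, the inequality $b_{J_i}\ge0$ is the definition of safety for her groups, and no reward remains.

\paragraph{Inductive Step.} Let $a_i$ be an action she plays with positive probability at time $h$. Her recommendation is fixed, so $a_{-i}$ is independent of her action. Since $a_{-i}$ has full support, every successor under every $(a_i,a_{-i})$ has positive probability. Conditioned on any of these outcomes, her continuation satisfies the hypothesis at time $h+1$. By induction, all these successors are $g$-safe for each group $g$ she guards.

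Hence $a_i\in U_{i,h}(x)$, and any $z$ with $z_i=a_i$ protects each such $g$. Together with $b_{J_i}\ge0$, this proves the first claim. By induction, her expected reward given $a_i$ is at most
\[
\E_{a_{-i}}\big[Q_{i,h}(x,a_i,a_{-i})\big]+2\delta(H-h)\le Q_{i,h}(x,a_i,\mu_{i,h}(x))+\delta+2\delta(H-h),
\]
where we used $0\le Q_{i,h}\le H$. Applying~\eqref{eq:thr} proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:red}}

\begin{proof}
The position $x_1$ is safe, and actions in $X_h(x)$ have only safe successors. Obedient play therefore stays safe, so $b_h\ge0$ for $h=2,\dots,H+1$. This proves feasibility.

Fix an admissible deviation $\rho$ of player $i$. We let $\rho$ observe $\sigma_h$, which only enlarges the set of deviations. The game is finite, so $\rho$ is a mixture of finitely many deterministic deviations, and each one with positive weight is admissible. We may thus assume that $\rho$ is deterministic.

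Consider obedient play. Given the history at time $h$ and $\sigma_h$, the rule $\rho$ is a map $\phi_h:\A_i\to\A_i$. Let $a'_h=(\phi_h(a_{h,i}),a_{h,-i})$, and let $\tau$ be the first $h$ with $a_h'\ne a_h$, or $\infty$ if there is none. Couple obedient and deviating play so that they agree up to and including the draw of $a_\tau$.

We claim that $\phi_h$ is unblocked at every positive-probability history with $\tau\ge h$. Take $a\in\Supp(\sigma_h)$. If $\phi_h(a_i)=a_i$, then $a\in X_h(x_h)\subseteq Y_{i,h}(x_h)$. Otherwise, deviating play reaches each successor under $(\phi_h(a_i),a_{-i})$ with positive probability, and $i$ is punished from there. Since $\rho$ is admissible, Lemma~\ref{lem:threat} shows that these successors are safe for her groups. This proves the claim.

Now condition on play up to the draw of $a_h$, with $\tau=h$. By Lemma~\ref{lem:threat}, her expected reward from time $h$ onward in deviating play is at most $Q_{i,h}(x_h,a_h')+2H\delta$. In obedient play, her reward at time $t$ has the same expectation as $Q_{i,t}(x_t,a_t)-W_{i,t+1}(x_{t+1})$. Summing over $t\ge h$, her conditional expected reward is
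\[
Q_{i,h}(x_h,a_h)+\E\sum_{t>h}\big(Q_{i,t}(x_t,\sigma_t)-W_{i,t}(x_t)\big)\ \ge\ Q_{i,h}(x_h,a_h)-\E\sum_{t>h}D_{i,t}.
\]
The two plays coincide when $\tau=\infty$. The events $\{\tau=h\}$ are disjoint and $D_{i,t}\ge0$, so
\[
V_i^{\pi,\rho}-V_i^\pi\le2H\delta+\E\sum_tD_{i,t}+\sum_{h}\E\Big[\mathbf 1\{\tau=h\}\big(Q_{i,h}(x_h,a'_h)-Q_{i,h}(x_h,a_h)\big)\Big].
\]
Since $a'_h=a_h$ when $\tau>h$, we may replace $\mathbf 1\{\tau=h\}$ by $\mathbf 1\{\tau\ge h\}$. This indicator is determined before $a_h$ is drawn. By the claim and stability, each of the $H$ terms is at most $\delta$.
\end{proof}

\section{Proofs for Section~\ref{sec:comp}}

\subsection{Proof of Lemma~\ref{lem:closure}}

\begin{proof}
We drop $h$ and $x$ from the notation. By validity, some $z$ protects all groups, and we find it by enumeration. Define a directed graph on $\A_i$ by
\[
a_i\to a_i'\quad\Longleftrightarrow\quad(a_i',a_{-i})\in Y_i\ \text{ for every $a_{-i}$ with }(a_i,a_{-i})\in X.
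\]
Let $Z_i$ be the set of actions reachable from $z_i$, let $d_i(a_i)$ be the distance from $z_i$, and let $Z=\prod_iZ_i$.

We show that every $a\in Z$ lies in $X$, by induction on $\sum_id_i(a_i)$. Fix a group $g$. If $a_{N_g}=z_{N_g}$, then $a\in Y^g$ because $z$ protects $g$. This covers the base case. Otherwise, pick $i\in N_g$ with $a_i\ne z_i$, and let $p$ precede $a_i$ on a shortest path from $z_i$. By induction, $(p,a_{-i})\in X$. The edge $p\to a_i$ then gives $a\in Y_i\subseteq Y^g$. As $g$ was arbitrary, $a\in X$.

Use linear programming to compute an ordinary correlated equilibrium $\sigma^0$ of the game with action sets $Z_i$ and utilities $Q_i$. Let
\[
\sigma=(1-\delta/H)\,\sigma^0+(\delta/H)\Unif(X).
\]
Its support is exactly $X$. If $\phi$ is unblocked for player $i$, then $a_i\to\phi(a_i)$ for every $a_i$, so $\phi$ maps $Z_i$ into $Z_i$. Thus $\phi$ gains at most $0$ under $\sigma^0$. It gains at most $H$ under $\Unif(X)$, and hence at most $\delta$ under $\sigma$.
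\end{proof}

\subsection{Proof of Lemma~\ref{lem:mono}}

\begin{proof}
The distribution of $(c,s')$ does not depend on $b$. By backward induction, $g$-safety and $Y^g_h(s,b)$ therefore depend on $b$ only through $b_{K_g}$ and are nondecreasing in it. It follows that $U_{i,h}(s,b)$ depends only on $(s,b_{J_i})$ and grows with $b_{J_i}$.

Suppose that $W_{i,h+1}(s,\cdot)$ is a nondecreasing function of $b_{J_i}$ with values in $[0,H-h]$. Then $Q_{i,h}$ is a nondecreasing function of $b_{J_i}$ with values in $[0,H-h+1]$. In~\eqref{eq:mm}, the range of $\mu$ does not depend on $b$, while the maximum is over a growing set of nonnegative, nondecreasing terms. So $W_{i,h}$ is nondecreasing, with values in $[0,H-h+1]$. Rounding loses less than $\delta$, which gives~\eqref{eq:thr}.

Finally, let $\sigma$ be stable. Every constant map with value in $U_{i,h}(x)$ is unblocked, and $Q_{i,h}\ge0$. Hence
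\[
Q_{i,h}(x,\sigma)+\delta\ge\max_{a_i\in U_{i,h}(x)}Q_{i,h}(x,a_i,\sigma_{-i})\ge W_{i,h}(x).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Lemma~\ref{lem:closure} supplies stable distributions, and Lemma~\ref{lem:mono} gives $D_{i,h}\le\delta$. By Theorem~\ref{thm:red}, the policy is feasible and admissible deviations gain at most $4H\delta\le\eta$.

For the running time, fix $(h,s)$ and suppose the tables for time $h+1$ are stored. Let $f$ be either $W_{i,h}(s,\cdot)$ or the indicator of $g$-safety. One evaluation of $f$ enumerates the joint actions and their successors, looks these up, and solves at most one linear program. Stored values are multiples of $\delta$ in $[0,H]$, so this program has size $\poly(|G|,\log(1/\delta))$ at every $h$.

Each $K_g$ lies in some $J_i$. So $f$ depends on at most $w$ coordinates outside $E$ and at most one coordinate $k\in E$. Enumerate the at most $(2HM+1)^w$ settings of the former. If there is no such $k$, store the value of $f$. Otherwise, for each multiple $v$ of $\delta$ in $[0,H]$, store the least $b_k$ in its range for which $f\ge v$, if there is one. These thresholds determine $f$, by monotonicity. The range has at most $2^{\poly(|G|)}$ points, so binary search finds each threshold with $\poly(|G|)$ evaluations.

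Summing over $h$, $s$, players, and groups gives the stated bound. The factor $1/\delta$ arises only from the thresholds, so it disappears if $E=\varnothing$. During play, the mediator maintains $b_h$ exactly. At the current position, it either applies Lemma~\ref{lem:closure} or solves~\eqref{eq:mm} with a fixed deterministic solver.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:fptas}--\ref{cor:nash}}

\begin{proof}
For Corollary~\ref{cor:fptas}, use the team case with $K_i=N_i=\{i\}$ and $E=[n]$. For a single shared budget, use the general case with $E=\{1\}$. Both have $w=0$.

For Corollary~\ref{cor:general}, use the general case, and let $E$ consist of the exceptional budget. If a feasible policy exists, then $x_1$ is safe by Proposition~\ref{prop:valid}. Conversely, if $x_1$ is safe, then always playing a protecting action is feasible. So ``Invalid'' is returned exactly for infeasible games.

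For Corollary~\ref{cor:nash}, consider a safe position at which only $i$ may have a choice. If she does not guard $g$, then all joint actions agree on $N_g$, so $Y^g_h(x)=\A$. Hence $X_h(x)=Y_{i,h}(x)$, and this set is nonempty. The point mass on a maximizer of $Q_{i,h}(x,\cdot)$ over this set is stable. With this choice, the recommendation is a fixed function of $(h,x)$ until someone disobeys, so the first disobedience can be read from the played actions. During punishment only the mover randomizes, so the policy is a product policy.
\end{proof}

\section{Proofs for Section~\ref{sec:approx}}

\subsection{Proof of Theorem~\ref{thm:approx}}

\begin{proof}
For every $k\notin E$ and every prefix of every trajectory, we claim that
\begin{equation}\label{eq:round}
\sum_tc_{k,t}\le B_k\ \Longrightarrow\ \sum_t\hat c_{k,t}\le B_k\ \Longrightarrow\ \sum_tc_{k,t}\le B_k+\epsilon.
\end{equation}
If no cost in the prefix is below $\lambda_k$, this follows from $\hat c_{k,t}\le c_{k,t}\le\hat c_{k,t}+\epsilon/H$. Otherwise, both sums are at most $\lambda_k+(H-1)\kappa_k\le B_k$.

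Any strategy for $G$ can be simulated in $\hat G$. After each step, privately sample a true cost from its conditional distribution given the time, state, joint action, and rounded cost. This reproduces the joint law of play. By the first implication in~\eqref{eq:round}, the general and team cases therefore carry over to $\hat G$. The idling case carries over because $c_k\le0$ implies $\hat c_k\le0$.

Theorem~\ref{thm:main} now gives a guarded $\eta$-ACE of $\hat G$, which we run in $G$ by rounding the observed costs. Costs in $E$ are unchanged, and the second implication in~\eqref{eq:round} handles the other budgets. An admissible deviation in $G$ is simulated by an admissible deviation in $\hat G$ of the same value, so it gains at most $\eta$. Lastly, in units of $\epsilon/H$, the rounded costs are integers of absolute value at most $H\Gamma/\epsilon+1$.
\end{proof}

\section{Proofs for Section~\ref{sec:succinct}}

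We use the following consequence of regret minimization; see~\cite[Section~7.4]{CL} and the remark ending the introduction of~\cite{HN}. Consider an $n$-player game with at most $k$ actions per player and utilities in $[0,1]$, given by queries to pure action profiles. A randomized algorithm with expected time $\poly(n,k,1/\xi)$ outputs a list of $\poly(n,k,1/\xi)$ profiles such that, under the uniform distribution on the list, no player gains more than $\xi$ from any map $\phi$.

\subsection{Proof of Lemma~\ref{lem:succ}}

\begin{proof}
Drop $h$ and $x=(s,b)$ from the notation. Let $\bar c^i_k(a_i)$ be the largest supported value of $c^i_k$. By the proof of Proposition~\ref{prop:valid}, $a\in Y^k$ if and only if $\sum_i\bar c^i_k(a_i)\le b_k$. Thus a product set $Z=\prod_iZ_i$ lies in $X$ if and only if
\[
\sum_i\max_{a_i\in Z_i}\bar c^i_k(a_i)\le b_k\qquad\text{for all }k.
\]
Membership in $U_i$ is tested in the same way. Start from the all-idle action, and add actions one at a time until $Z$ is a maximal product set inside $X$.

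Player $i$ does not affect budgets outside $J_i$. By maximality, $Z_i$ therefore contains every $a_i'$ with $\{a_i'\}\times Z_{-i}\subseteq Y_i$. In particular, $U_i\subseteq Z_i$.

Apply the cited algorithm to the game on $Z$ with utilities $Q_i/H$ and $\xi=\delta/(2H)$, and call the result $\sigma^0$. Let $\sigma=(1-\xi)\sigma^0+\xi\Unif(Z)$. Its support is $Z$, so every unblocked map sends $Z_i$ into $Z_i$. Such a map gains at most $\delta/2+\xi H=\delta$, which proves stability. Since $U_i\subseteq Z_i$ and $Q_i\ge0$, we also have $Q_i(\sigma)\ge Q_i(\sigma^0)-\delta/2\ge v_i-\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:succinct}}

\begin{proof}
Entries are indexed by $(i,h,s,b_{J_i})$, and the initial tables satisfy Definition~\ref{def:table}. After an update, the new entry is at least $v_i\ge0$. So~\eqref{eq:thr} holds at that entry, because $Q_{i,h}$ and $U_{i,h}$ depend on the position only through $(s,b_{J_i})$. At other entries, the update can only lower the left side of~\eqref{eq:thr}. The tables are therefore always threat tables, and the output is feasible by Theorem~\ref{thm:red}.

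There are at most $nHS(2HM+1)^w$ entries, each lowered at most $H/\delta$ times. This gives at most $R$ updates and $(R+1)T$ simulations. Evaluating $Q_{i,h}(x,a)$ takes one query and a convolution of $n$ distributions on at most $(2M+1)^w$ points. The time bound follows.

For fixed tables, let $p$ be the probability that one simulation causes an update. Tables with $p>\delta/H$ survive $T$ independent simulations with probability at most $e^{-T\delta/H}\le\beta/(R+1)$. At most $R+1$ versions of the tables occur, so the final one has $p\le\delta/H$ with probability at least $1-\beta$.

Obedient play under the output has the same law as a simulation with the final tables. If the update condition never holds during play, then Lemma~\ref{lem:succ} gives $D_{i,h}\le2\delta$ for all $h$. In any case $D_{i,h}\le H$. Hence $\E\sum_hD_{i,h}\le2H\delta+H^2p\le3H\delta$, and Theorem~\ref{thm:red} bounds the gain by $6H\delta\le\eta$.
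\end{proof}

\section{Proofs for Section~\ref{sec:hard}}

An algorithm that plays a policy lets us estimate its values to inverse-polynomial accuracy by simulation. It therefore suffices to exhibit a gap in equilibrium values.

\subsection{Proof of Theorem~\ref{thm:perfect}}

\begin{proof}
Against a solvent policy, any deviation that makes only affordable moves respects all budgets, by induction on time.

(a) Take a Subset Sum instance with positive integers $u_1,\dots,u_N$ and target $T\ge1$. Both budgets are $T$. For each $j$ in turn, player~1 either skips item $j$ or pays $u_j$. If she pays, player~2 must pay $u_j$ or resign and lose. After the last item, player~2 wins if he pays one more unit and loses otherwise. The winner earns $1$.

If some subset sums to $T$, player~1 can deviate to pay for exactly that subset. Player~2 then resigns or has nothing left, so $V_1^\pi\ge2/3$. If no subset does, player~2 can deviate to match every payment. Player~1 never pays more than $T$ in total, so matching is affordable. Her total is at most $T-1$, so he also affords the last unit. Hence $V_2^\pi\ge2/3$ and $V_1^\pi\le1/3$.

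(b) Take a 3-CNF formula with $N$ variables and $q$ clauses, and let $\eta=1/(8Nq)$. There is a chooser, whose moves are free, and one player with budget $1$ for each of the $2N$ literals. When the chooser \emph{calls} a literal, its player either pays $1$ and earns $1$, or declines. Declining ends the game and gives the chooser reward $1$. First, the chooser calls one literal of each variable, in order. Then a uniformly random clause is drawn, she calls one of its literals, and the game ends. This game has size $\poly(N,q)$.

Suppose the formula is satisfiable. The chooser can call the literals of a satisfying assignment and then a true literal of the clause. Unless someone has already declined, the last player called has no budget left and is told to decline. So the chooser's equilibrium value is at least $1-\eta\ge1-1/(8q)$.

Suppose it is unsatisfiable. Let $p_\ell$ be the probability that, in obedient play, literal $\ell$ declines while still holding her unit. She earns $0$ on this event. Paying whenever she can earns $1$ on this event and changes nothing otherwise, so $p_\ell\le\eta$. Outside these $2N$ events, the chooser earns $1$ only if the clause contains a literal called earlier. This has probability at most $1-1/q$. Her value is thus at most $1-1/q+2N\eta=1-3/(4q)$.
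\end{proof}

\subsection{Proof of Theorem~\ref{thm:width}}

\begin{proof}
In positive 1-in-3 SAT, we are given $N$ triples of variables and seek a set of variables that meets each triple exactly once. The problem is NP-hard by a linear-size reduction from 3-SAT~\cite{Sch}. By the sparsification lemma~\cite{IPZ}, it requires time $2^{\Omega(N)}$ under rETH.

Split the triples into $p\le N$ blocks of size at most $\lceil N/p\rceil$. For a variable $j$ and block $t$, let $u_{j,t}$ be the base-$4$ number whose digits count the occurrences of $j$ in the triples of that block. Let $T_t$ have all these digits equal to $1$. Then $\sum_ju_{j,t}=3T_t$, and no carries occur. So a set $I$ is a solution if and only if $\sum_{j\in I}u_{j,t}=T_t$ for all $t$.

The game has two budgets per block, of sizes $T_t$ and $2T_t$. For each variable $j$, the player decides whether $j\in I$. For each $t$, she then pays $u_{j,t}$ from the first budget if $j\in I$, and from the second otherwise. She may quit for free at any step, and earns $1$ only by finishing. She can finish within budget exactly when $I$ is a solution. A $1/3$-ACE therefore has value at least $2/3$ if a solution exists, and value $0$ otherwise.

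Taking $p=1$ proves (a). For (b), let $w=2p$ and make each payment in unit steps. Then $|G|\le\poly(N)\,4^{N/p}$, so time $O(|G|^{\alpha w})$ is $\poly(N)\,2^{4\alpha N}$ for fixed $w$. This contradicts rETH once $\alpha$ is a small enough absolute constant. For the last claim, take $p=\lceil\sqrt N\rceil$. Let the player quit only at payment steps, so that she has two actions everywhere. Add $2p-1$ players who each have two actions with no effect. Now $m=n$ and $|G|=2^{O(\sqrt N)}$, so polynomial time again contradicts rETH.
\end{proof}

\end{document}
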